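\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,a4wide}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]

\newcommand{\e}{\epsilon}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\cc}{\mathsf c}
\newcommand{\cL}{\mathcal L}
\newcommand{\cR}{\mathcal R}
\newcommand{\step}[1]{\medskip\noindent{\bf #1}}

\begin{document}

\title{How underdogs decide: the selection rule in a binary mean field game with committed favorites}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Dai Pra, Sartori and Tolotti conjectured that, in a large binary game with private and social utility, polarization is decided by the \emph{underdog} subpopulation, which picks the equilibrium that costs it least. We solve the underdogs' selection problem when the favorites are held at their preferred opinion. For every field strength $\e\in(1/2,1)$, every initial condition and every horizon except one critical value, the Markov perfect equilibrium converges to an identified mean field equilibrium. The critical horizon is given by a differential equation whose right-hand side is the speed of a traveling wave on the integer lattice. It is always strictly shorter than the horizons predicted by the underdog rule and by the potential of the game. For long horizons near the symmetric point, its ratio to either prediction tends to $\sqrt{1-m_*^2}\approx0.288$, where $m_*=\tanh(2m_*)>0$. The result also solves the game in a constant field. It applies to the original two-type game started from consensus if $T<2-1/\e$, a range that contains the transition when $0.95\le\e<1$.

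\bigskip
\noindent\textbf{Keywords}: Equilibrium selection; Markov perfect equilibria; Mean field games; Phase transition; Traveling waves

\medskip
\noindent\textbf{JEL Classification}: C73; D91

\medskip
\noindent\textbf{MSC Classification}: 91A16; 35L67; 60J27
\end{abstract}

\section{Introduction}

In this paper we determine which equilibrium a large population reaches in a continuous-time game of opinion formation. The model comes from Dai Pra, Sartori and Tolotti \cite{DST}. Each of $N$ players holds an opinion $\pm1$, observes all the others, and may reverse her opinion at a rate for which she pays a quadratic cost. At time $T$ she is rewarded for agreeing with the mean opinion and with a static personal field $\pm\e$. When the initial majority is positive, the field splits the players into
\begin{itemize}
\item the \emph{favorites}, whose private preference agrees with the majority;
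\item the \emph{underdogs}, who must choose between the two.
\end{itemize}
The finite game has one Markov perfect equilibrium, while its mean field limit, in the sense of \cite{HMC,LL}, can have five equilibria. On the basis of simulations, \cite{DST} proposes a division of roles. The favorites fix the sign of the final majority. The underdogs decide whether it is polarized, and they opt for the equilibrium in which their own cost is lowest. We call this last statement the \emph{underdog rule}.

We take the role of the favorites as given, by holding them at $+1$, and find the rule that the underdogs actually follow. The initial conditions leading to polarization are separated from the others by a front that moves with the horizon. Inside this front a single player can change the final outcome. Her incentive to do so survives in the limit, because it affects the speed of the front. We identify this speed and follow the front from its formation until it leaves the state space.

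In the literature, the closest result is that of Cecchin, Dai Pra, Fischer and Pelino \cite{CDFP}, who solve the two-state game without a field; see also \cite{BZ,HL}. There the front is kept at rest by symmetry. The limit is the entropy solution of the master equation, and the selected equilibrium optimizes the potential of the game. Optimizers of the potential are also selected by vanishing common noise \cite{CD}, and by open-loop equilibria in linear-quadratic games \cite{CDi,DF}. Daudin, Jackson and Seeger \cite{DJS} recently proved the same for open-loop equilibria of submodular diffusion games with generic initial conditions, leaving the closed-loop case open. For closed-loop equilibria of diffusion games, \cite{La} shows that limit points are weak mean field equilibria, without saying which ones. Shocks in two-state games are studied numerically in \cite{GVW}. Our game is potential and submodular, yet its front never follows the Rankine--Hugoniot curve of the entropy solution. We need neither a small shock nor a short horizon, and we add no noise to the flip rates.

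Several ideas are borrowed from other fields. It is known that a nonconservative scheme can move shocks at a modified speed \cite{HoL}, and that a microscopic profile can supply the missing jump condition, or \emph{kinetic relation} \cite{AK}. Discrete shock profiles go back to \cite{Je}. We compare waves by the sliding method \cite{BN} and use them as barriers in the manner of \cite{BS}. The principle that few players can be pivotal is familiar in game theory \cite{AS}. The main difficulty here is that the Nash equations form a degenerate system, for which no comparison principle is available. Most of our work goes into showing that the system becomes scalar inside the front.

Section \ref{sec:model} describes the games and Section \ref{sec:results} states the selection rule. Section \ref{sec:finite} contains the properties of the finite game on which it rests. Section \ref{sec:concl} concludes and says what remains open. All proofs are in the Appendix.

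\section{A binary game with committed favorites}\label{sec:model}

\subsection{The finite game}

The game of \cite{DST} has $N$ players with states $x_i\in\{-1,1\}$ and local fields $y_i$. The fields are uniform on $\{-\e,\e\}$, the initial states have mean $m_0$, and all these variables are independent. Player $i$ flips her state at a rate $u_i(t,{\bf x},{\bf y})\ge0$ and maximizes
\begin{equation}\label{payoff}
\E\Big[x_i(T)\big(m_N(T)+y_i\big)-\frac12\int_0^Tu_i^2\,dt\Big],\qquad m_N=\frac1N\sum_ix_i .
\end{equation}
By \emph{the} Nash equilibrium we mean the Markov perfect one, given by the unique solution of the Hamilton--Jacobi--Bellman (HJB) system \cite{DST,GMS}.

Now hold the players with $y_i=\e$ at $+1$. Let $K$ be the number of underdogs and $n$ the number of them in state $+1$. An underdog receives the final reward $x_ig_n$, where $g_n=m_N-\e$ has the form
\begin{equation}\label{gn}
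g_n=\rho_K\,\frac nK-\e_K,\qquad \rho_K\to1,\quad \e_K\to\e .
\end{equation}
Indeed $\rho_K=2K/N$ and $\e_K=\e+\rho_K-1$, and the limits hold for almost every realization of the fields. We call \emph{underdog game} any sequence of $K$-player games with the running cost of \eqref{payoff} and the final reward given by \eqref{gn}. Throughout,
\[
\tfrac12<\e<1 .
\]
The case $0<\e<\frac12$ reduces to this one by exchanging the two states, which replaces $\e$ by $1-\e$.

Let $\tau$ denote the time left, and let a dot denote $d/d\tau$. Write $P_n(\tau)$, $1\le n\le K$, and $M_n(\tau)$, $0\le n<K$, for the equilibrium payoffs of a player in state $+1$ and in state $-1$, respectively. Put
\[
Y_n=M_{n-1}-P_n\quad(1\le n\le K),\qquad Y_0=Y_{K+1}=0 .
\]
A player at $+1$ flips at rate $Y_n^+$ and a player at $-1$ at rate $Y_{n+1}^-$, where $^\pm$ denote positive and negative parts. The HJB system is
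\begin{equation}\label{HJB}
\begin{aligned}
\dot P_n&=(n-1)Y_n^+(P_{n-1}-P_n)+(K-n)Y_{n+1}^-(P_{n+1}-P_n)+\tfrac12(Y_n^+)^2,\\
\dot M_n&=nY_n^+(M_{n-1}-M_n)+(K-n-1)Y_{n+1}^-(M_{n+1}-M_n)+\tfrac12(Y_{n+1}^-)^2,
\end{aligned}
\end{equation}
with $P_n(0)=g_n$ and $M_n(0)=-g_n$. We always take $K$ large. Then $|g_n|\le1$, and since the zero control is available, $|P_n|,|M_n|\le1$ and $|Y_n|\le2$.

The number $X_t$ of underdogs at $+1$ is a birth and death chain with generator
\[
\cL\varphi_n=\lambda_n(\varphi_{n+1}-\varphi_n)+\mu_n(\varphi_{n-1}-\varphi_n),\qquad \lambda_n=(K-n)Y_{n+1}^-,\quad\mu_n=nY_n^+,
\]
evaluated at $\tau=T-t$. With committed favorites, $m_N(T)-X_T/K\to0$.

\subsection{The mean field game}

We recall the computation in \cite{DST}. A player who expects the final reward $xg$ has payoffs
\[
W(\tau,g)=(P,M)=\big(|g|-z^+,\ |g|-z^-\big),\qquad z=z(\tau,g)=\frac{-2g}{1+|g|\tau}.
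\]
The fraction $\beta$ of underdogs at $+1$ then moves with velocity
\[
B(\beta,z)=(1-\beta)z^--\beta z^+ .
\]
Consistency requires the final fraction to be $m=\e+g$. Thus $g\in[-\e,1-\e]$ is an equilibrium, for the horizon $\tau$ and the initial fraction $\beta$, if and only if
\begin{equation}\label{S}
\beta=S(\tau,g):=\begin{cases}(\e+g)(1-g\tau)^2&\text{if }g\le0,\\ 1-(1-\e-g)(1+g\tau)^2&\text{if }g\ge0.\end{cases}
\end{equation}
Let $g_-\le g_+$ be the smallest and the largest root, and put $m_\pm(\tau,\beta)=\e+g_\pm(\tau,\beta)$. An equilibrium is \emph{polarized} if $m>\e$. We have
\begin{equation}\label{Sg}
\partial_gS=\begin{cases}(1+|g|\tau)(1+3|g|\tau-2\e\tau)&\text{if }g<0,\\ (1+g\tau)(1+3g\tau-2(1-\e)\tau)&\text{if }g>0.\end{cases}
\end{equation}
So the equilibrium is unique for $\tau\le\tau_0:=1/(2\e)$. For $\tau>\tau_0$, the function $S(\tau,\cdot)$ increases, decreases and increases again. The first branch lies in $\{g<0\}$ and the last in $\{g\ge0\}$. The local maximum is
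\[
f(\tau)=\frac{4(1+\e\tau)^3}{27\tau},
\]
which increases from $f(\tau_0)=\e$. Let $T_f$ be the inverse of $f$. In the region
\[
\cR=\{(\tau,\beta):\ \tau>\tau_0,\ \e<\beta\le\min(f(\tau),1)\}
\]
one polarized equilibrium coexists with unpolarized ones. There we write
\begin{equation}\label{ab}
h=g_+,\quad k=-g_-,\quad a=\frac{2h}{1+h\tau},\quad b=\frac{2k}{1+k\tau},\quad\delta=k-h,\quad\theta=\frac{a+\delta}{a+b}.
\end{equation}
The function $h$ increases with $\beta$ and $k$ decreases. The payoffs in the two extreme equilibria are
\[
W_+=(h,\,h-a),\qquad W_-=(k-b,\,k).
\]

\subsection{Two candidate rules}

The average payoff $\beta P+(1-\beta)M$ of the underdogs is convex in $g$. Hence the \emph{underdog rule} predicts polarization when
\[
D:=\beta b-(1-\beta)a-\delta>0 .
\]
For $\beta>\e$, let $T_u(\beta)$ be the first zero of $D(\cdot,\beta)$.

The game is also potential. The associated control problem is to maximize $(m-\e)^2$ minus the running cost, and its solutions correspond to the maximizers in $g$ of
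\[
\Phi(\tau,\beta,g)=\beta P+(1-\beta)M-g^2-(2\e-1)g .
\]
Since $\partial_g\Phi$ has the sign of $\beta-S$, the \emph{potential rule} predicts polarization when
\[
\Psi:=\Phi(\tau,\beta,h)-\Phi(\tau,\beta,-k)>0 .
\]
We shall see that $\Psi(\cdot,\beta)$ has exactly one zero $T_p(\beta)$. The curve $\{\Psi=0\}$ moves with the Rankine--Hugoniot speed
\[
c_{RH}=\frac{\beta b^2-(1-\beta)a^2}{2(a+b)} .
\]

\section{Selection and phase diagram}\label{sec:results}

The selection rule is expressed through a traveling wave. Call $(\beta,\theta,a,b)$ \emph{admissible} if $\frac12<\beta\le1$, $\frac12<\theta<1$ and $0<a<b$. Put $\ell(v,u)=\theta v+(1-\theta)u$, $u_*=(1-\theta)a/\theta$ and
\[
F(v,u,w)=\beta\,\ell(v,u)^+(v-u)-(1-\beta)\,\ell(u,w)^-(u-w).
\]
A \emph{wave} with speed $c>0$ is a $C^1$ solution on $\R$ of
\begin{equation}\label{wave}
c\,U'(\xi)=F\big(U(\xi+1),U(\xi),U(\xi-1)\big)
\end{equation}
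with the following properties: $U=-a$ on $(-\infty,0]$; $U'>0$ on $(0,\infty)$; $U(1)=u_*$; and, for some $\nu>0$, $e^{\nu\xi}(b-U(\xi))$ has a finite positive limit as $\xi\to\infty$.

\begin{proposition}[The wave]\label{p:wave}
For all admissible parameters there is exactly one speed $c=c(\beta,\theta,a,b)$ for which a wave exists. It is continuous in the parameters, and $\beta(b-a)/2\le c<\beta b$.
\end{proposition}

On the set $\Omega=\{(\tau,\beta)\in\cR:0<\delta<b\}$ the parameters \eqref{ab} are admissible, because $0<b-a<2\delta$. We denote the corresponding speed by $\cc(\tau,\beta)$.

\begin{theorem}[Selection]\label{t:main}
Consider the underdog game with $\frac12<\e<1$.
\begin{itemize}
\item[(i)] There is exactly one pair formed by a time $\bar T<\infty$ and a continuous function $\gamma_c$ on $[\tau_0,\bar T]$ such that $\gamma_c(\tau_0)=\e$, $\gamma_c(\bar T)=1$ and
\begin{equation}\label{ode}
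(\tau,\gamma_c(\tau))\in\Omega,\qquad\gamma_c'(\tau)=\cc(\tau,\gamma_c(\tau))\qquad\text{for }\tau_0<\tau\le\bar T .
\end{equation}
This function is strictly increasing. Let $T_c$ be its inverse.
\item[(ii)] Let $T>0$ and suppose $X_0/K\to\beta\in[0,1]$. In the Nash equilibrium, $X_T/K$ converges in probability
\begin{itemize}
\item to $m_-(T,\beta)$, if $\beta\le\e$;
\item to the polarized equilibrium $m_+(T,\beta)$, if $\beta>\e$ and $T<T_c(\beta)$;
\item to the unpolarized equilibrium $m_-(T,\beta)$, if $\beta>\e$ and $T>T_c(\beta)$.
\end{itemize}
\end{itemize}
\end{theorem}

Both candidate rules miss this transition, always in the same direction.

\begin{theorem}[Comparison of the rules]\label{t:comp}\leavevmode
\begin{itemize}
\item[(i)] For all $\frac12<\e<\beta\le1$,
\[
T_f(\beta)<T_c(\beta)<T_p(\beta)<T_u(\beta)<\infty .
\]
\item[(ii)] Let $\e\to\frac12$ and $\beta\to\frac12$ with $(2\beta-1)/(2\e-1)\to+\infty$. Then
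\[
T_p\sim T_u\sim\frac{2(2\beta-1)}{2\e-1},\qquad\frac{T_c}{T_u}\longrightarrow\sqrt{1-m_*^2}=0.288\ldots,
\]
where $m_*$ is the positive solution of $m_*=\tanh(2m_*)$.
\end{itemize}
\end{theorem}

Table \ref{tab} summarizes the phases up to the horizon $T_u$.

\begin{table}[ht]
\centering
\begin{tabular}{c|c|ccc}
Horizon&Equilibria&Finite game&Potential rule&Underdog rule\\\hline
$T<T_f$&1&polarized&polarized&polarized\\
$T_f<T<T_c$&3&polarized&polarized&polarized\\
$T_c<T<T_p$&3&unpolarized&polarized&polarized\\
$T_p<T<T_u$&3&unpolarized&unpolarized&polarized
\end{tabular}
\caption{Selected and predicted equilibria in the underdog game, for $\frac12<\e<\beta\le1$.}\label{tab}
\end{table}

We give two consequences for games in which no player is constrained.

\begin{corollary}[Constant field]\label{c:const}
In the game \eqref{payoff}, let $y_i=-y$ for all $i$, with $0<y<1$. Put $\e=(1+y)/2$ and $\beta=(1+m_0)/2$. Then $m_N(T)$ converges in probability to $2m_+(2T,\beta)-1$ if $m_0>y$ and $2T<T_c(\beta)$. It converges to $2m_-(2T,\beta)-1$ if $m_0\le y$, or if $m_0>y$ and $2T>T_c(\beta)$.
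\end{corollary}

\begin{corollary}[Random field, initial consensus]\label{c:DST}
Consider the game of \cite{DST} with $m_0=1$, $\frac12<\e<1$ and $T<2-1/\e$. For almost every realization of the fields and $N$ large, no favorite moves, and $m_N(T)$ has the limit given by Theorem \ref{t:main} with $\beta=1$, provided $T\ne T_c(1)$. If $\e\ge0.95$, then
\[
T_c(1)<T_p(1)<2-1/\e<T_u(1).
\]
\end{corollary}

\section{The finite game: HJB system and transition layer}\label{sec:finite}

In this section and in the Appendix, $\tau$ ranges over a bounded interval. The symbol $o(1)$ refers to $K\to\infty$, uniformly in $\tau$ and for $n/K$ in compact subsets of $(0,1)$. We put
\[
W_n=(P_n,M_n),\qquad z_n=M_n-P_n,\qquad V_n=\max(M_{n-1},P_n).
\]

\subsection{Structure and compactness}

The first result is exact. Part (i) extends \cite[Theorem 7]{CDFP}, where symmetry fixes the index $j$. Part (iii) prevents a standstill in which players would like to move but are deterred by the reaction of the others.

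\begin{proposition}[Structure]\label{p:str}\leavevmode
\begin{itemize}
\item[(i)] For each $\tau$ there is $j\in\{0,\dots,K\}$ such that $Y_n\ge0$ for $n\le j$, $Y_n\le0$ for $n>j$, and
\[
V_1\ge\dots\ge V_j,\qquad V_{j+1}\le\dots\le V_K,\qquad V_K=g_K\ \text{ if }j<K .
\]
\item[(ii)] Each $V_n$ is nondecreasing in $\tau$.
\item[(iii)] With $v=\min\{V_1,\dots,V_K,g_K\}$, we have $|Y_n|\ge e^{-\tau}(V_n-v)$ for $1\le n\le K$.
\end{itemize}
\end{proposition}

Next we replace $z_n$ by a monotone sequence. Let $\zeta$ solve
\begin{equation}\label{zeta}
\dot\zeta_n=\cL\zeta_n-\tfrac12\zeta_n|\zeta_n|,\qquad\zeta_n(0)=-2g_n,\qquad0\le n\le K .
\end{equation}
For the chain with horizon $\tau$ started at $n$, put $Z_t=\zeta_{X_t}(\tau-t)$, and call $g_{X_\tau}$ the \emph{outcome}.

\begin{proposition}[Monotone approximation]\label{p:mon}
The sequence $\zeta_n$ is nonincreasing in $n$, $|\zeta_n|\le2$, and
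\begin{gather}
z_n=\zeta_n+o(1),\qquad|W_n-W_{n'}|\le C|\zeta_n-\zeta_{n'}|+o(1),\label{dom}\\
\E\int_0^\tau\Big(|Y_{X_t}^+(\tau-t)-Z_t^+|+|Y_{X_t+1}^-(\tau-t)-Z_t^-|\Big)dt=o(1),\label{rates}\\
P_n=\E\Big[g_{X_\tau}+\frac12\int_0^\tau(Z_t^+)^2dt\Big]+o(1),\qquad M_n=\E\Big[-g_{X_\tau}+\frac12\int_0^\tau(Z_t^-)^2dt\Big]+o(1).\label{rep}
\end{gather}
Moreover, in probability and uniformly in $t$,
\begin{equation}\label{path}
X_t/K=n/K+\int_0^tB(X_s/K,Z_s)\,ds+o(1).
\end{equation}
\end{proposition}

\begin{proposition}[Existence of a front]\label{p:front}
Every subsequence has a further subsequence for which there is a Lipschitz function $\gamma:[0,\infty)\to[0,1]$ with the following property. Let $(\tau_K,n_K/K)\to(\tau,\beta)$ with $\tau>0$ and $0<\beta<1$.
\begin{itemize}
\item If $\beta<\gamma(\tau)$, the outcome converges in probability to $g_-(\tau,\beta)$, and $W_{n_K}(\tau_K)\to W(\tau,g_-)$.
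\item If $\beta>\gamma(\tau)$, the same holds with $g_+$.
\item If $\beta=\gamma(\tau)$, all limit laws of the outcome are carried by $[g_-,g_+]$.
\end{itemize}
For $\tau\le\tau_0$ we have $\gamma=\e$. For $\tau>\tau_0$, the limit outcome lies on the first branch of $S$ below the front and on the last branch above it. In particular $\gamma\le f$.
\end{proposition}

\subsection{Inside the front}

Fix such a subsequence. At a point $(\tau,\gamma(\tau))$ with $\tau>\tau_0$ and $\e\le\gamma(\tau)<1$, the limits of $\zeta$ below and above the front are $b$ and $-a$, as defined in \eqref{ab}. We say that $(L_{\theta,\eta})$ holds at $\tau$ if
\[
|Y_n-\theta\zeta_{n-1}-(1-\theta)\zeta_n|\le\eta
\]
for all large $K$, throughout a fixed neighborhood of $(\tau,\gamma(\tau))$ in the variables $(\tau,n/K)$.

\begin{proposition}[The layer is scalar]\label{p:layer}
Let $\e<\gamma(\tau)<1$, and suppose $\gamma'\ge\sigma>0$ almost everywhere in a left neighborhood of $\tau$. If $(\tau_K,n_K/K)\to(\tau,\gamma(\tau))$, then all limit points of $W_{n_K}(\tau_K)$ lie on the segment $[W_-,W_+]$. Consequently $(L_{\theta,\eta})$ holds at $\tau$ for every $\eta>0$, with $\theta$ as in \eqref{ab}.
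\end{proposition}

\begin{proposition}[Speed of the front]\label{p:speed}
Let $\tau>\tau_0$ and $\beta=\gamma(\tau)\in[\e,1)$. Suppose $(L_{\theta,\eta})$ holds at $\tau$ for some $\theta\in(\frac12,1)$ and $\eta>0$. Then, for all $\tau'<\tau''$ close to $\tau$,
\[
c(\beta,\theta,a+4\eta,b-4\eta)\le\frac{\gamma(\tau'')-\gamma(\tau')}{\tau''-\tau'}\le c(\beta,\theta,a-4\eta,b+4\eta),
\]
each bound being valid whenever its parameters are admissible.
\end{proposition}

\subsection{Why the transition comes early}

Proposition \ref{p:layer} has a simple interpretation. Inside the front the players face a lottery, which gives the unpolarized equilibrium with some probability $q_n$ and the polarized one otherwise. The gain from moving to $-1$ is then
\[
Y_n\approx b\,q_n-a(1-q_{n-1})+\delta\,(q_{n-1}-q_n).
\]
The last term rewards a player for changing the odds. Its coefficient $\delta$ compares the two equilibria from the point of view of an underdog who is already in the right state. So the preferences of the underdogs do matter, as \cite{DST} suggests. However, $\delta$ leaves out the switching costs that appear in $D$, and it acts on the velocity of the front instead of fixing its position.

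\section{Conclusions}\label{sec:concl}

We have identified the large population limit of the underdog game, and of the game in a constant field, for all noncritical horizons. The selected equilibrium is one of the two extreme ones. The boundary between them is obtained by integrating the speed of a lattice wave, and it differs from the boundaries given by the underdog rule and by the potential.

We do not describe the limit at $T=T_c$. Nor do we solve the two-type game outside the range of Corollary \ref{c:DST}. When the favorites move they can be pivotal too, and the state of the population is no longer a birth and death chain. We expect a kinetic relation that depends on the direction of the front, but our monotonicity arguments do not cover that case.

\appendix
\section{Proofs}

\subsection*{Proof of Proposition \ref{p:wave}: the wave}

Write $U_+=U(\cdot+1)$ and $\delta=\theta b-(1-\theta)a\in(0,b)$, in agreement with \eqref{ab}. Since $\ell(u_*,-a)=0$, equation \eqref{wave} for a wave is trivial on $(-\infty,0]$, and elsewhere it reads
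\begin{align}
cU'&=\beta\,\ell(U_+,U)(U_+-U)&&\text{on }[1,\infty),\label{w1}\\
cU'&=G(U_+,U)&&\text{on }[0,1],\label{w2}
\end{align}
where $G(v,u)=\beta\ell(v,u)(v-u)-(1-\beta)\theta(u_*-u)(u+a)$. For $-a\le u\le u_*<v\le b$ we have $0<G_v\le3b$ and $|G_u|\le3b$. Letting $\xi\to\infty$ in \eqref{w1} gives
\begin{equation}\label{disp}
c\nu=\beta b(1-e^{-\nu}),
\end{equation}
so $c<\beta b$. Integrating \eqref{wave} over $\R$ gives
\begin{equation}\label{sum}
(a+b)c=\frac\beta2(b^2-a^2)+\int_\R\Big[\beta\big(\theta-\tfrac12\big)(U_+-U)^2+(2\beta-1)\,\ell(U_+,U)^-(U_+-U)\Big]d\xi,
\end{equation}
so $c\ge\beta(b-a)/2$. We shall also use the normalized profile $Q=(U+a)/(a+b)$, for which $Q(1)=q_*:=a/(a+\delta)$.

\step{Fact 1.} If $U$ solves \eqref{w1} on $[\xi,\infty)$ and increases to $b$, then
\begin{equation}\label{tail}
\frac\beta2\int_\xi^{\xi+1}(b^2-U^2)\le c\,(b-U(\xi))\le\beta b\int_\xi^{\xi+1}(b-U).
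\end{equation}

\emph{Proof.} Integrate \eqref{w1}, using $\frac12(U_++U)\le\ell(U_+,U)\le b$.\qed

\step{Fact 2.} Suppose $U$ solves \eqref{w2} on $[0,1]$ with values in $[-a,u_*]$, that $U(0)=-a$ and $U(1)=u_*$, and that $U'>0$ and $U\le b$ on $[1,2]$. Then $U'(0)=0$, and on $(0,1]$ we have $U'>0$ and $U+a\le e^{3b/c}U'$.

\emph{Proof.} We have $G(u_*,-a)=0$ and $cU''=G_uU'+G_vU_+'$. Hence $U'>0$ on $(0,1]$, and $e^{3b\xi/c}U'$ is increasing.\qed

\step{Fact 3.} Take two waves with $\beta_1\ge\beta_2$, $a_1\ge a_2$, $b_1\le b_2$ and $\delta_1\le\delta_2$. Then
\begin{equation}\label{slide}
\frac{c_1}{\beta_1}-\frac{c_2}{\beta_2}\le\Big(\frac1{\beta_2}-\frac1{\beta_1}\Big)a_1e^{3b_1/c_1}.
\end{equation}
In particular, the speed is unique.

\emph{Proof.} In normalized variables, $\ell$ becomes $\ell_i(r,q)=b_iq-a_i(1-r)+\delta_i(r-q)$. It is increasing in both arguments, and $\ell_1\le\ell_2$ for $0\le q\le r\le1$.

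We may assume that the left side of \eqref{slide} is positive. Then $\nu_1<\nu_2$ by \eqref{disp}, so $Q_2(\cdot+s)\ge Q_1$ for $s$ large. Take the least such $s$, which is nonnegative. The two graphs touch at some $\xi>0$. For $s>0$ this follows from minimality, since the inequality is strict at $0$ and the decay rates differ. For $s=0$ they touch at $\xi=1$, since $q_{*,1}\ge q_{*,2}$.

At $\xi$ the derivatives agree, and at $\xi\pm1$ the values are ordered. Divide each equation by its $\beta_i$ and subtract:
\[
\Big(\frac{c_1}{\beta_1}-\frac{c_2}{\beta_2}\Big)Q_1'(\xi)\le\Big(\frac1{\beta_2}-\frac1{\beta_1}\Big)\ell_1\big(Q_1(\xi),Q_1(\xi-1)\big)^-\big(Q_1(\xi)-Q_1(\xi-1)\big).
\]
The product of the last two factors vanishes if $\xi\ge1$, and is at most $a_1Q_1(\xi)$ otherwise. Fact 2 concludes.\qed

\step{Existence.} We shoot in $c\in(0,\beta b)$. Define $\nu>0$ by \eqref{disp}, and look for a solution of \eqref{w1} of the form $U=b-\sum_{i\ge1}w_ie^{-i\nu\xi}$ with $w_1=1$. For $i\ge2$ the coefficient of $w_i$ in the resulting recursion is
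\[
ci\nu-\beta b(1-e^{-i\nu})\ge\beta b(1-e^{-\nu})^2 .
\]
Thus $|w_i|\le C\sum_{0<l<i}|w_l||w_{i-l}|$, and comparison with the Catalan numbers shows that the series converges for large $\xi$. The convergence is locally uniform in $c$ and in the parameters.

Continue $U$ to the left by solving \eqref{w1} on successive unit intervals. As long as $U\ge0$, we have $U_+>U$ and therefore $U'>0$. If $U$ never reaches $u_*$, it has a limit $u\ge u_*$ at $-\infty$, and \eqref{tail} gives
\begin{equation}\label{lax}
c\ge\beta(b+u)/2>\beta u .
\end{equation}
Otherwise, translate it so that $U(1)=u_*$, and continue to the left by \eqref{w2} until $\xi=0$ or $U=-a$. For $v>u_*$, both $G(v,u_*)$ and $G(v,-a)$ are positive. So $U$ stays below $u_*$, and any contact with $-a$ in $(0,1)$ is transversal.

Let $\mathcal O$ be the set of $(\beta,\theta,a,b,c)$ for which $U$ reaches $-a$ in $(0,1)$, and $\mathcal C$ the set for which it does so in $[0,1)$. By transversality, $\mathcal O$ is open. It contains all small $c$. Indeed, for small $c$ the level $u_*$ is reached by \eqref{lax}, and $U(3/2)\to b$ as $c\to0$ by \eqref{tail}. Furthermore $G(b,\cdot)>0$ on $[-a,u_*]$, because
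\begin{equation}\label{E}
\frac{G(b,u)}{a+b}=H(q):=\beta\delta(1-q)^2+\kappa q(1-q)+(1-\beta)\delta q^2,
\end{equation}
where $q=(u+a)/(a+b)$ and $\kappa=\beta b-(1-\beta)a>0$. Hence $U'\ge1/(Cc)$ on $[\frac12,1]$ until $-a$ is reached.

The set $\mathcal C$ is closed among admissible parameters and positive speeds. To see this, take a convergent sequence in $\mathcal C$. Since $G(u_*,u_*)=0$, Gronwall's lemma for \eqref{w2} gives $\int_1^2(U-u_*)\ge\eta$ along the sequence, for some $\eta>0$. By the second inequality in \eqref{tail}, the limit satisfies $c<\beta b$.

Suppose that the solution for the limit parameters never reaches $u_*$. By \eqref{lax}, there is a unit interval on which $\beta U<c$ and $U'<\eta$, and the same is true far along the sequence. To the left of this interval \eqref{w1} gives $U'<U_+-U$, so the bound $U'<\eta$ persists until $u_*$ is reached. This contradicts the choice of $\eta$. Thus $u_*$ is reached, and continuous dependence puts the limit in $\mathcal C$.

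For fixed parameters, the section of $\mathcal O$ has a positive boundary point, and any such point lies in $\mathcal C\setminus\mathcal O$. By Fact 2, every point of $\mathcal C\setminus\mathcal O$ gives a wave. By Fact 3, the sections of $\mathcal O$ and $\mathcal C$ are therefore $(0,c)$ and $(0,c]$. Since $\mathcal O$ is open and $\mathcal C$ is closed, $c$ is continuous.\qed

\medskip
We record one more estimate for later use.

\step{Fact 4.} Let $\bar c=\big(\int_0^{q_*}dq/H(q)\big)^{-1}$. Then $c\le\bar c$. If $\beta<1$, also $c/\bar c\ge1-12c/(\beta(1-\beta)a)$.

\emph{Proof.} On $[0,1]$ we have $H(Q)-3b(1-Q_+)\le cQ'\le H(Q)$. By \eqref{tail}, $b\int_1^2(1-Q)\le4c\delta/a$. Divide by $H(Q)$, which is at least $\beta(1-\beta)\delta$, and integrate.\qed

\subsection*{Proof of Proposition \ref{p:str}: structure}

Let $\mathcal S_j$ be the closed set of vectors $(P,M)$ that satisfy (i) with index $j$. Initially $Y_n=-(g_{n-1}+g_n)$ is decreasing and $V_n=\frac12(|Y_n|+\rho_K/K)$. So (i) and (iii) hold at $\tau=0$.

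The vector field in \eqref{HJB} is a sum of locally Lipschitz fields $\mathcal D_n$ and $\mathcal U_n$. They move only $(P_n,M_n)$, and consist of the terms containing $Y_n^+$ and $Y_{n+1}^-$, respectively. By the Lie--Trotter formula, (i) and (ii) follow if each of these fields preserves $\bigcup_j\mathcal S_j$ and does not decrease any $V_i$.

Start the flow of $\mathcal D_n$ in $\mathcal S_j$. It is constant unless $Y_n>0$, in which case $n\le j$ and $Y_n$ stays positive. The coordinate $M_n$ moves monotonically towards $M_{n-1}$ without crossing it.
\begin{itemize}
\item If $n<j$, then $M_n=V_{n+1}$ increases, and the flow stays in $\mathcal S_j$.
\item If $n=j<K$, the flow stays in $\mathcal S_j$, with $V$ unchanged, as long as $M_j\le P_{j+1}$. If $M_j$ passes $P_{j+1}$, it is increasing. Then $M_j\le M_{j-1}$, and the flow continues in $\mathcal S_{j+1}$.
\item If $n=j=K$, only $P_K$ moves, and the flow stays in $\mathcal S_K$ with $V$ unchanged.
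\end{itemize}
The fields $\mathcal U_n$ are treated symmetrically. They vanish on $\mathcal S_K$ and never move $P_K$.

For (iii), put $\omega=e^{-\tau}$ and $A_n=|Y_n|-\omega(V_n-v)$. It suffices to show that $\dot A_n\ge0$ at almost every time at which $A_n=\min_iA_i<0$. At such a time $V_n>v$. We treat the case $n\le j$, the other being symmetric.

Almost everywhere on $\{Y_n\ge0\}$, the derivatives of $|Y_n|$ and $V_n$ are those of $Y_n$ and $M_{n-1}$. Put $\Delta=V_{n-1}-V_n\ge0$. Then $Y_{n-1}-Y_n=A_{n-1}-A_n+\omega\Delta\ge0$, and \eqref{HJB} gives
\begin{align*}
\dot M_{n-1}&=(n-1)Y_{n-1}\Delta,\\
\dot Y_n&=(n-1)(Y_{n-1}-Y_n)(\Delta+Y_n)-\tfrac12Y_n^2+\lambda_n(P_n-P_{n+1}),
\end{align*}
where the terms with the factor $n-1$ are absent if $n=1$. Hence
\begin{align*}
\dot A_n={}&(n-1)\big[(A_{n-1}-A_n)Y_n+(1-\omega)(Y_{n-1}-Y_n)\Delta\big]\\
&+\big[\omega(V_n-v)-\tfrac12Y_n^2\big]+\omega\dot v+\lambda_n(P_n-P_{n+1}).
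\end{align*}
The first bracket and $\dot v$ are nonnegative. So is the second bracket, since $\frac12Y_n^2\le Y_n<\omega(V_n-v)$. Finally, $\lambda_n\ne0$ only if $n=j<K$. In that case $v=\min(V_j,V_{j+1})=P_{j+1}$, while $P_j=V_j-Y_j>v$. So the last term is nonnegative too.\qed

\subsection*{Proof of Proposition \ref{p:mon}: monotone approximation}

Each player flips at rate at most $2$. So if $X_0/K$ is in a compact subset of $(0,1)$, then $X_t/K$ stays in a larger one with probability $1-o(1)$. In the estimates below we stop the chain when it leaves this set. Rewrite \eqref{HJB} as
\begin{equation}\label{HJB2}
\begin{aligned}
\dot P_n&=\cL P_n+Y_n^+(P_n-P_{n-1})+\tfrac12(Y_n^+)^2,\\
\dot M_n&=\cL M_n+Y_{n+1}^-(M_n-M_{n+1})+\tfrac12(Y_{n+1}^-)^2 .
\end{aligned}
\end{equation}
The bounded process $W_{X_t}(\tau-t)$ has a bounded drift, so its expected quadratic variation is bounded. With $\Gamma_n=Y_n^+|W_n-W_{n-1}|^2+Y_{n+1}^-|W_n-W_{n+1}|^2$, this says
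\begin{equation}\label{QV}
\E\int\Gamma_{X_t}(\tau-t)\,dt\le C/K .
\end{equation}

\step{Claim.} $|Y_n^+-z_n^+|+|Y_{n+1}^--z_n^-|\le C\,\Gamma_n^{1/3}$.

\emph{Proof.} Put $r=\Gamma_n^{1/3}$, and note that $Y_n-z_n=M_{n-1}-M_n$ and $Y_{n+1}-z_n=P_n-P_{n+1}$. If $Y_n^+>r$, then $|Y_n-z_n|\le r$ and $z_n>0$. If $Y_{n+1}^->r$, then $|Y_{n+1}-z_n|\le r$ and $z_n<0$. These two cases exclude each other, and in each of them the claim follows.

Suppose now that both rates are at most $r$. Parts (i) and (iii) of Proposition \ref{p:str} give $|V_n-V_{n+1}|\le e^\tau r$. Since $z_n=Y_n^+-Y_{n+1}^--(V_n-V_{n+1})$, we get $|z_n|\le Cr$.\qed

\medskip
By the claim, the source terms in \eqref{HJB2} equal $\frac12(z_n^\pm)^2+O(\Gamma_n^{1/3})$. Hence $z$ solves \eqref{zeta} up to an error $O(\Gamma_n^{1/3})$. The bound $|\zeta|\le2$ follows from the maximum principle. The Feynman--Kac formula for $z-\zeta$, together with \eqref{QV}, gives $z_n=\zeta_n+o(1)$. Then \eqref{rates} and \eqref{rep} follow from the claim and \eqref{QV}. So does \eqref{path}, because the martingale part of $X/K$ has variance $O(1/K)$.

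It remains to prove monotonicity and the second part of \eqref{dom}. Write $\nabla\varphi_n=\varphi_{n-1}-\varphi_n$. Then $\nabla\cL=\mathcal A\nabla$, where
\[
\mathcal A\psi_n=\lambda_n\psi_{n+1}+\mu_{n-1}\psi_{n-1}-(\lambda_{n-1}+\mu_n)\psi_n
\]
has nonnegative off-diagonal entries. The sequence $\psi=\nabla\zeta$ solves $\dot\psi_n=\mathcal A\psi_n-\pi_n\psi_n$ with $0\le\pi_n\le2$, so it stays nonnegative.

Let $\Pi_n$ be the first expectation in \eqref{rep}. It solves $\dot\Pi=\cL\Pi+\frac12(\zeta^+)^2$ with $\Pi(0)=g$. The sequences $\psi=e^{4\tau}\nabla\zeta\pm\nabla\Pi$ satisfy $\dot\psi\ge\mathcal A\psi$ and are positive initially. Thus $|\nabla\Pi|\le e^{4\tau}\nabla\zeta$. Since $P=\Pi+o(1)$ and $M=\Pi+\zeta+o(1)$, the proof is complete.\qed

\subsection*{Proof of Proposition \ref{p:front}: existence of a front}

Suppose first that the outcome converges in probability to a constant $g$. The function $z(\cdot,g)$ solves the equation in \eqref{zeta}, so
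\begin{equation}\label{Zg}
\E|Z_t-z(\tau_K-t,g)|\le2\,\E|g_{X_{\tau_K}}-g|\to0 .
\end{equation}
By \eqref{path} and \eqref{rep}, it follows that $S(\tau,g)=\beta$ and $W_{n_K}(\tau_K)\to W(\tau,g)$.

Next, let $X$ and $X'$ start from fractions tending to $\beta<\beta'$. As long as $X<X'$, the monotonicity of $\zeta$ gives
\[
B(X'/K,Z')-B(X/K,Z)\ge-2(X'-X)/K .
\]
By \eqref{path} and Gronwall's lemma, $X_\tau<X'_\tau$ with probability tending to one, \emph{under any coupling}. Take the chains independent. By Jensen's inequality, the outcome of $X$ is asymptotically at most the mean outcome of $X'$. Likewise, the outcome of $X'$ is asymptotically at least the mean outcome of $X$.

Choose a subsequence along which the mean outcome from $\lfloor K\beta\rfloor$ has a limit $u(\tau,\beta)$ for all rational $\tau>0$ and $\beta\in(0,1)$. Extend $u(\tau,\cdot)$ to a nondecreasing function. At each continuity point, the outcome converges in probability to $u(\tau,\beta)$, and hence $S(\tau,u(\tau,\beta))=\beta$. Since $u$ is nondecreasing, at most one such value lies on the decreasing branch of $S$. So the statement holds for rational horizons, with $\gamma(\tau)=\sup\{\beta:u(\tau,\beta)<0\}$ and $\sup\emptyset=0$.

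In the limit, $X/K$ moves at speed at most $2$. By the Markov property, $\gamma$ is therefore $2$-Lipschitz on the rationals, and we extend it by continuity. For general $\tau_K\to\tau$, apply the Markov property when the time left is a rational $\tau'<\tau$. Then let $\tau'\uparrow\tau$, using the continuity of the two increasing branches.\qed

\subsection*{Proof of Proposition \ref{p:layer}: the layer is scalar}

Fix a small $\eta>0$. Choose $t_1\le\eta$ so that $\gamma'\ge\sigma$ almost everywhere on $[\tau-t_1,\tau]$. We also require that, within distance $4t_1$ of $(\tau,\gamma(\tau))$, the limit of $(\zeta,W)$ be within $\eta/2$ of $(b,W_-)$ below the front and of $(-a,W_+)$ above it.

\step{Claim.} With probability tending to one, $Z_t\notin(-a+\eta,b-\eta)$ for some $t\le t_1$.

\medskip
The proposition follows from the claim. At the first such time, monotonicity and \eqref{dom} put $W$ within $C\eta$ of $W_-$ or $W_+$. Since $W_{X_t}(\tau_K-t)$ has a bounded drift, optional stopping puts $W_{n_K}(\tau_K)$ within $C\eta+o(1)$ of the segment. On the segment we have $M=h-a+\theta(z+a)$. Therefore
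\[
Y_n=M_{n-1}-M_n+z_n=\theta z_{n-1}+(1-\theta)z_n
\]
in the limit, which gives $(L_{\theta,\eta})$ for every $\eta>0$.

\medskip
\emph{Proof of the claim.} Suppose that, along a subsequence, $Z$ stays in the interval with probability bounded away from zero. Fix $\eta'>0$, small compared with $\eta^2$ and $\sigma$. The process $Z$ is bounded and has a bounded drift, so the expected number of its successive displacements of size $\eta'$ is bounded in $K$. For each $K$ we can therefore choose one trajectory on $[0,t_1]$ such that:
\begin{itemize}
\item $Z$ stays in $(-a+\eta,b-\eta)$ and makes a bounded number of displacements of size $\eta'$;
\item the integral in \eqref{rates} and the error in \eqref{path} tend to zero;
\item the number of jumps in any time interval $J$ is at most $K(2|J|+o(1))$.
\end{itemize}
We parametrize this trajectory by the time left $s$, and write it as $X(s)$. By Proposition \ref{p:front}, $X(s)/K\to\gamma(s)$ uniformly.

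Along a further subsequence, there are a fixed interval $J=[s',s'']$ and a number $\bar z$ such that $|\zeta_{X(s)}(s)-\bar z|\le2\eta'$ on $J$. By \eqref{path}, $\gamma'=-B(\gamma,\bar z)+O(\eta')$ on $J$. Since $\gamma'\ge\sigma$, this forces
\begin{equation}\label{sonic}
\bar z\ge\sigma/2,\qquad\gamma'=\gamma\bar z+O(\eta').
\end{equation}
From now on, implied constants may depend on $\sigma$. Put $\bar\beta=\gamma(s')$ and $n_1=\lfloor K(\bar\beta-|J|)\rfloor$. After shrinking $J$, we may assume that $|J|\le\eta'$, and that for $s\in J$ the limit of $\zeta$ between $\bar\beta-|J|$ and the front is within $\eta'$ of a constant $\bar b$. Then $\bar b-\bar z\ge\eta/4$.

We compute in two ways the increment over $J$ of
\[
I(s)=\frac1K\sum_{n=n_1}^{X(s)}\log\frac{\zeta_n(s)}{\bar z}.
\]
The summands are bounded, by monotonicity. So bounded convergence and \eqref{sonic} give
\begin{equation}\label{I1}
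\lim_K\frac{I(s'')-I(s')}{|J|}=\bar\beta\,\bar z\log\frac{\bar b}{\bar z}+O(\eta').
\end{equation}

On the other hand, each jump of $X$ changes $I$ by $O(\eta'/K)$. Between jumps, $\dot I$ is bounded, because $\sum_n\nabla\zeta_n\le4$. By \eqref{rates}, outside a set of times of measure $o(1)$ we have $Y_X=\zeta_X+o(1)>0$ and $\lambda_X=o(K)$. At these times $X\le j$. For $n<X$, Proposition \ref{p:str} then gives $\lambda_n=0$ and $Y_n=z_n+M_{n-1}-M_n\ge\zeta_n-o(1)$. By \eqref{zeta},
\[
\dot I\ge\sum_{n=n_1}^X\frac nK\,\frac{Y_n}{\zeta_n}\,\nabla\zeta_n-O(\eta')-o(1)\ge\bar\beta(\bar b-\bar z)-O(\eta')-o(1).
\]
Comparing with \eqref{I1}, we obtain $\bar b-\bar z-\bar z\log(\bar b/\bar z)\le C\eta'$. But the left side is at least $(\bar b-\bar z)^2/(2\bar b)$, which is of order $\eta^2$ or more. This is a contradiction for $\eta'$ small.\qed

\subsection*{Proof of Proposition \ref{p:speed}: speed of the front}

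Write $F[\varphi]_n=F(\varphi_{n-1},\varphi_n,\varphi_{n+1})$. On nonincreasing sequences, $F[\varphi]_n$ is nondecreasing in $\varphi_{n\pm1}$. It also does not decrease when a positive constant is added to $\varphi$.

Take a small rectangle around $(\tau,\beta)$, of duration less than $\eta/3$ and of much larger width. If it is small enough, then $(L_{\theta,\eta})$ and \eqref{zeta} give in it
\[
KF[\zeta-2\eta]_n-2\le\dot\zeta_n\le KF[\zeta+2\eta]_n+2 .
\]
We may also assume that the limits of $\zeta$ on the two sides of the front are within $\eta/2$ of $b$ and $-a$.

Let $U$ be a wave with parameters $(\beta,\theta,a+4\eta,b-4\eta)$ and speed $c$. Take $x$ slightly smaller than $\gamma(\tau')$. For $s\in[\tau',\tau'']$, put
\[
\varphi_n(s)=U\big(Kx+Kc(s-\tau')-n\big)+r(s),\qquad r(s)=3\eta-3(s-\tau')\in[2\eta,3\eta].
\]
We have $\varphi\le b-\eta$ everywhere, and $\varphi\le-a-\eta$ where the argument of $U$ is negative. So for $K$ large, $\zeta>\varphi$ at $s=\tau'$ and on the lateral sides of the rectangle. At a first contact $\zeta_n(s)=\varphi_n(s)$ we would have
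\[
\dot\zeta_n\ge KF[\zeta-r]_n-2\ge KF[\varphi-r]_n-2=\dot\varphi_n+1,
\]
which is impossible. Hence $\liminf\zeta(\tau'')\ge b-2\eta$ below $x+c(\tau''-\tau')$, and so $\gamma(\tau'')\ge x+c(\tau''-\tau')$. Let $x\uparrow\gamma(\tau')$.

The upper bound is proved in the same way. One takes a wave with parameters $(\beta,\theta,a-4\eta,b+4\eta)$, a point $x>\gamma(\tau')$, and $-r$ in place of $r$.\qed

\subsection*{The curve of the potential rule}

\begin{lemma}\label{l:pot}
The following hold on $\cR$.
\begin{itemize}
\item[(a)] If $\Psi\le0$, then $\delta>0$. If $\Psi\ge0$, then $D>0$ and $\delta<b$.
\item[(b)] The set $\{\Psi=0\}$ lies in $\Omega$. It is the graph of an increasing function $\gamma_p$, with $\gamma_p'=c_{RH}$, which starts from $(\tau_0,\e)$ and reaches $1$ in finite time.
\item[(c)] On this graph, $\cc>c_{RH}$.
\item[(d)] If $\delta=0$ and $\beta<f(\tau)$, then $\partial_\tau\delta>0$.
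\end{itemize}
\end{lemma}

\begin{proof}
(a) Put $x=h\tau$, $y=k\tau$ and $d=y-x$. By \eqref{S}, $m_-=\beta/(1+y)^2$ and $1-m_+=(1-\beta)/(1+x)^2$. Substitution gives
\begin{align}
\tau\Psi&=m_-(2xy-dy^2)-(1-m_+)(2xy+dx^2),\label{Psi}\\
D&=\Psi+(h+k)\big(m_--(1-m_+)\big).\label{D}
\end{align}
If $d\le0$, then $m_->1-m_+$ and $\Psi>0$. If $d>0$ and $\Psi\ge0$, then \eqref{Psi} again gives $m_->1-m_+$. So $\Psi\ge0$ implies $D>0$, and this implies $\delta<b$.

\medskip
(b) We have $\partial_\beta\Psi=a+b$ and $\partial_\tau\Psi=-(a+b)c_{RH}$. By (a), the zeros of $\Psi$ lie in $\Omega$, where $c_{RH}>0$. On $\{\beta=f\}$ the function $\Phi$ increases up to $g=h$, so $\Psi>0$ there. For $\tau$ close to $\tau_0$, we have $x\to0$ as $\beta\downarrow\e$, and then $\Psi<0$ by \eqref{Psi}.

Thus an increasing curve of zeros starts from $(\tau_0,\e)$, and it cannot meet the graph of $f$. As $\tau\to\infty$, both $\Psi$ and $D$ tend to $1-2\e<0$, uniformly in $\beta$. So the curve reaches $\beta=1$. There are no other zeros, because $\partial_\tau\Psi<0$ at each of them.

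\medskip
(c) We first show that, for any admissible parameters, $c>c_{RH}$ provided that
\begin{equation}\label{crit}
\frac{2\beta-1}\beta<\frac{2\theta-1}{\theta^2}\Big(1+\frac{\delta^2}{9a^2}\Big).
\end{equation}
Suppose instead that $c\le c_{RH}$. Then $c\le\beta b/2$, and \eqref{tail} gives $U_+^2\ge bU$ on $[1,\infty)$.

Fix $\xi\in(0,1)$. The points $U(\xi+i)$, $i\ge1$, divide the interval $[u_*,b]$, whose length is $\delta/\theta$, into cells. Rescale this interval to $[0,1]$. By concavity of the square root, each rescaled cell $[u,v]$ has $u\le v^2$, so its length $L$ is at least $v(1-v)$. The mean of $w(1-w)$ over the cell is at most $v(1-v)+L/2\le3L/2$. Hence
\[
\sum L^2\ge\frac23\int_0^1w(1-w)\,dw=\frac19 .
\]

The interval $[-a,u_*]$ has length $a/\theta$. Write $U(\xi)+a=ta/\theta$ and $\omega=t^2+(1-t)^2\in[\frac12,1]$. Splitting a cell at $u_*$ lowers the sum of squares, so
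\[
\sum_{i\in\mathbb Z}\big(U(\xi+i+1)-U(\xi+i)\big)^2\ge\frac{\omega a^2+\delta^2/9}{\theta^2}.
\]
Also $\ell(U(\xi),-a)^-(U(\xi)+a)=t(1-t)a^2/\theta\ge(1-\omega)a^2/2$. Inserting these bounds in \eqref{sum} gives
\[
(a+b)(c-c_{RH})\ge\frac{\beta a^2}2\Big[\frac{2\theta-1}{\theta^2}\Big(1+\frac{\delta^2}{9a^2}\Big)-\frac{2\beta-1}\beta\Big]\int_0^1\omega\,d\xi>0,
\]
a contradiction.

It remains to check \eqref{crit} when $\Psi=0$. Put $l=y/x>1$, $s=(1+x)/(1+y)$ and $e=l-1+d$. Then $\delta/a=e/2$ and $1/s=1+d(l-1)/e$. By \eqref{Psi} and \eqref{ab}, we have $0<d\le2/l$ and
\[
\frac{1-\beta}\beta=s^2p,\qquad\frac{1-\theta}\theta=sr,\qquad\text{where}\quad p=\frac{2l-dl^2}{2l+d},\quad r=\frac{1+l-dl}{1+l+d}\in(0,1).
\]
So \eqref{crit} is equivalent to
\begin{equation}\label{crit2}
\frac{1-p}{1-r^2}-1<\frac{e^2}{36}\Big(1+\frac{s^{-2}-1}{1-r^2}\Big).
\end{equation}
Since $\frac{s^{-2}-1}{1-r^2}\ge\frac{s^{-1}-1}{1-r}\ge\frac{l-1}e$, the right side is at least $(l-1)(2l-2+3d)/36$. This bound is affine in $d$. On the left,
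\[
\frac{1-p}{1-r^2}=\frac{1+l^2}{1+l}\cdot\frac{(1+l+d)^2}{A_1A_2},\qquad A_1=2l+d,\quad A_2=2+2l-(l-1)d .
\]
This expression is convex in $d$, because $1+l+d$ is a linear combination of $A_1$ and $A_2$, and both $A_1/A_2$ and $A_2/A_1$ are convex. So it suffices to compare the left side with the affine bound at the two endpoints.
\begin{itemize}
\item At $d=0$ we need $\frac{1+l^2}{4l}-1<\frac{(l-1)^2}{18}$. With $w=l-1$, this is $w(2w^2-7w+18)+18>0$.
\item At $d=2/l$ the left side of \eqref{crit2} equals $\frac{l^2(l-1)^2}{4(l+1)(l^2+1)}$, which is less than $\frac{(l-1)^2}{4(l+1)}$. This is below the affine bound if $l(2l^2-9l+13)+6>0$.
\end{itemize}
Both quadratics have negative discriminant, so \eqref{crit2} holds.

\medskip
(d) By \eqref{S}, $\partial_\tau k=\beta b/\partial_gS(\tau,-k)$ and $\partial_\tau h=(1-\beta)a/\partial_gS(\tau,h)$. When $h=k$ we have $a=b$, and \eqref{Sg} gives $0<\partial_gS(\tau,-k)<\partial_gS(\tau,h)$. Since $\beta>\frac12$, the result follows.
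\end{proof}

\subsection*{Proof of Theorem \ref{t:main}: selection}

\step{Step 1: uniqueness.} Let $s=\tau-\tau_0$ be small and positive. Then $f(\tau)-\e=O(s^2)$. For $\e\le\beta\le f(\tau)$, formulas \eqref{S} and \eqref{Sg} give
\begin{equation}\label{birth}
0\le h\le Cs^2,\qquad s/C\le k\le Cs .
\end{equation}
So $\Omega$ coincides with $\cR$ near $\tau_0$, and $a/b\to0$ there. For two points of $\Omega$ with $\beta_1>\beta_2$, Fact 3 and Proposition \ref{p:wave} give
\begin{equation}\label{osl}
\cc(\tau,\beta_1)-\cc(\tau,\beta_2)\le\big(2+8e^{12b_1/(b_1-a_1)}\big)(\beta_1-\beta_2).
\end{equation}
The coefficient is locally bounded on $\Omega$ and stays bounded as $\tau\downarrow\tau_0$. By Gronwall's lemma, at most one solution of \eqref{ode} starts from $(\tau_0,\e)$.

\step{Step 2: formation of the front.} Let $\gamma$ be any front given by Proposition \ref{p:front}. For small $s$, the last branch of $S$ starts at $g=0$, so $\e\le\gamma\le f$.

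Start the chain from points converging to $(\tau,\gamma(\tau))$. By \eqref{birth}, the outcome is $O(s)$ in the limit. By \eqref{zeta}, $|Z_t|$ is at most twice the conditional expectation of the absolute value of the outcome. Hence \eqref{rep} gives $P_n+M_n=O(s^2)+o(1)$. Now
\[
Y_n=\tfrac12(z_{n-1}+z_n)+\tfrac12(P_{n-1}+M_{n-1})-\tfrac12(P_n+M_n).
\]
So $(L_{\theta,\eta})$ holds at $\tau$ with $\theta=\frac12+s$ and $\eta=Cs^2$. By Proposition \ref{p:speed}, $\gamma'$ is locally bounded below by a positive constant on some interval $(\tau_0,\tau_0+s_0)$. In particular $\gamma>\e$ there. Propositions \ref{p:layer} and \ref{p:speed}, with the continuity of $c$, now show that $\gamma$ solves \eqref{ode} on this interval.

\step{Step 3: continuation.} Let $(\tau_0,\bar T)$ be the largest interval on which $\gamma<1$ and \eqref{ode} holds. Lemma \ref{l:pot}(c) and \eqref{osl} give $\gamma\ge\gamma_p$ on it. Hence $\bar T<\infty$, and by Lemma \ref{l:pot}(a), $\delta<b$ at the endpoint $(\bar T,\gamma(\bar T))$.

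Suppose that $\delta=0$ at the endpoint. Since $H(q)\le\delta+2q$, Fact 4 shows that $\gamma'\to0$ as $\tau\uparrow\bar T$. As $\gamma\le f$ and $f'>0$, this implies $\gamma(\bar T)<f(\bar T)$. By Lemma \ref{l:pot}(d), $\delta$ is then increasing along the front just before $\bar T$. This is absurd, because $\delta$ is positive there and vanishes at $\bar T$.

So the endpoint lies in $\Omega$, and $\gamma'$ is bounded below to its left. Suppose $\gamma(\bar T)<1$. Propositions \ref{p:layer} and \ref{p:speed} bound $\gamma'$ below on a two-sided neighborhood of $\bar T$. Applied again at each point of this neighborhood, they give \eqref{ode} there, against maximality. Hence $\gamma(\bar T)=1$. This proves (i), and shows that every front equals $\gamma_c$ on $[\tau_0,\bar T]$.

\step{Step 4: exit.} We show that the front passes through the last lattice sites and does not return. Let $\delta>0$ be the value at $(\bar T,1)$, where $h=1-\e=\lim g_K$. Fix a small $\eta>0$ and put $n_1=\lfloor(1-\eta)K\rfloor$. By Propositions \ref{p:front} and \ref{p:str}(ii), for $K$ large and all $\tau\ge\bar T$ we have $V_{n_1}\ge g_K+3\delta/4$. In particular $n_1\le j$. Consider
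\[
I=\sum_{n=n_1}^{K-1}(M_n+\Lambda V_{n+1}),\qquad\bar T\le\tau\le\bar T+1 .
\]

For $j\le n\le K-2$ we have $M_{n+1}-M_n\ge Y_{n+1}^--Y_{n+2}^-$. So for $n\ge j$, the terms of $\dot M_n$ containing $Y_{n+1}^-$ add up to at least
\[
\tfrac12(K-n)(Y_{n+1}^-)^2-\tfrac12(K-n-1)(Y_{n+2}^-)^2 .
\]
Their sum over $n$ is therefore nonnegative. Thus, almost everywhere,
\[
\dot I\ge\Lambda\sum_{n=n_1}^{j-1}nY_n(V_n-V_{n+1})+jY_j(V_j-M_j)\,\mathbf 1_{\{j<K\}} .
\]
Recall that $Y_n\ge e^{-\tau}(V_n-g_K)^+$ for $n\le j$. As long as $V_K\le g_K+\delta/2$, there are two cases.
\begin{itemize}
\item If $V_j\le g_K+\delta/2$, the sum is at least $n_1e^{-\tau}\delta^2/8$, while the last term is at least $-4K$.
\item If $V_j>g_K+\delta/2$, then $j<K$ and $M_j\le g_K$. The last term is then at least $n_1e^{-\tau}\delta^2/4$.
\end{itemize}
For a suitable $\Lambda$, we get $\dot I\ge K/C$ in both cases, with $C$ independent of $\eta$. But $|I|\le C\eta K$. So $V_K>g_K+\delta/2$ for all $\tau\ge\bar T+C'\eta$. From then on $j=K$, and
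\begin{equation}\label{exit}
Y_n\ge e^{-\tau}\delta/2\qquad\text{for }1\le n\le K .
\end{equation}
Above the front, the limit of $Y_n$ would be nonpositive. As $\eta$ is arbitrary, $\gamma=1$ on $[\bar T,\infty)$.

\step{Step 5: conclusion.} The front does not depend on the subsequence, so Proposition \ref{p:front} gives (ii) for $0<\beta<1$. This includes the case $\beta=\e$ and $T\le\tau_0$, where $g_-=g_+$.

Birth and death chains can be coupled monotonically in the initial state. This settles the case $\beta=0$, and the case $\beta=1$ with $T<\bar T$. If $\beta=1$ and $T>\bar T$, then by \eqref{exit}, for small fixed $t$, $X_t/K$ lies in a compact subset of $[1-3t,1)$ with probability tending to one. Apply the Markov property at time $t$ and let $t\downarrow0$.\qed

\subsection*{Proof of Theorem \ref{t:comp}: comparison of the rules}

(i) We know that $\gamma_p\le\gamma_c\le f$. On the graph of $f$ we have $f'=\partial_\tau S=\beta b$, which exceeds $\cc$. On the graph of $\gamma_p$ we have $\gamma_p'<\cc$. Comparing left derivatives, we see that $\gamma_c$ touches neither curve after $\tau_0$. So $T_f<T_c<T_p$. By Lemma \ref{l:pot}(a), $D>0$ on $[T_f,T_p]$. Since $D\to1-2\e<0$, we get $T_p<T_u<\infty$.

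\medskip
(ii) Call the initial fraction $\beta_0$. Put $\eta=2\e-1$ and $R=2(2\beta-1)/(\eta\tau)$. Let $\tau\ge\tau_1$, where $\tau_1$ is a large absolute constant. Then $h,k\ge\frac14$ by \eqref{Sg}, and
\begin{equation}\label{as1}
\eta-\delta=m_--(1-m_+)=\frac{2\beta-1}{(1+k\tau)^2}+O\Big(\frac{|\delta|}{\tau^2}\Big),\qquad\kappa=(2\beta-1)b+O\Big(\frac{|\delta|}{\tau^2}\Big).
\end{equation}
Using $D=\kappa-\delta$ and \eqref{D}, we obtain, with errors $O((1+R)/\tau)$,
\begin{equation}\label{as2}
\delta/\eta\approx1,\qquad\kappa/\eta\approx R,\qquad D/\eta\approx R-1,\qquad\Psi/\eta\approx R-1 .
\end{equation}
Where $\delta>0$, \eqref{as1} also gives
\[
\delta\le2\eta,\qquad\kappa\le\eta(R+1),\qquad R\le C\tau .
\]
By Lemma \ref{l:pot}(d), $\delta(\tau,\beta_0)>0$ for all $\tau\ge T_c$. So $(2\beta_0-1)/\eta\le C\max(T_c,\tau_1)^2$, and $T_c\to\infty$. Hence $T_p,T_u\to\infty$ as well, and \eqref{as2} shows that $R\to1$ at both times. This is the first assertion.

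Now evaluate $R$ along $\gamma_c$, for $\tau_1\le\tau\le T_c$. By \eqref{ode},
\begin{equation}\label{Rode}
\tau R'=4\cc/\eta-R .
\end{equation}
Uniformly on this interval, $\gamma_c\to\frac12$ and $\eta\tau\le\eta T_u\to0$. So $\eta/a\to0$ and $q_*\to1$. By Fact 4,
\[
\cc\le\frac{\eta(R+1)}{\log(1+(R+1)/4)} .
\]
Thus $\tau R'\le-R/2$ whenever $R$ exceeds an absolute constant $R_0$. Since $R(\tau_1)\le C\tau_1$, we have $R\le R_0$ after a time independent of $\eta$. From then on, Fact 4 and \eqref{as2} give
\[
\frac{\cc}{\eta}=\Sigma(R)+O(1/\tau)+o(1),\qquad\frac1{\Sigma(R)}=\int_0^1\frac{dq}{\frac12(1-q)^2+Rq(1-q)+\frac12q^2},
\]
where $o(1)$ now refers to the limit in $\e$ and $\beta_0$.

The ratio $\Sigma(R)/R$ decreases strictly from $+\infty$ to $0$. So $4\Sigma(R)-R$ has a single zero $R_*$, is positive on $[0,R_*)$ and is negative afterwards. As $\log T_c\to\infty$, \eqref{Rode} implies $R(T_c)\to R_*$. Therefore $T_c/T_u\to1/R_*$.

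Finally, for $R=\cosh\vartheta$ the integral gives $R/\Sigma(R)=2\vartheta\coth\vartheta$. So $R_*=\cosh\vartheta$, where $\vartheta=2\tanh\vartheta$. Putting $m_*=\tanh\vartheta$, we get $m_*=\tanh(2m_*)$ and $1/R_*=\sqrt{1-m_*^2}$.\qed

\subsection*{Proof of Corollaries \ref{c:const} and \ref{c:DST}}

In a constant field, the final reward is $2x_i(n/N-\e)$. If $(P,M)(\tau)$ solves \eqref{HJB}, then so does $2(P,M)(2\tau)$, with doubled initial data. The game with horizon $T$ is therefore a time change of the underdog game with horizon $2T$. This proves Corollary \ref{c:const}.

In the game of \cite{DST}, a favorite receives at most $1+\e$ if she ends at $+1$, and at most $1-\e$ if she ends at $-1$. Compare with the one-player problem having these two rewards. In any configuration, her value in state $-1$ is then at most
\[
1+\e-\frac{2\e}{1+\e\tau}.
\]
For $\tau\le T<2-1/\e$, this is below $\e$ by a fixed margin.

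Let $\mathcal E$ be the set of configurations in which all favorites are at $+1$. Let $\tau^*$ be the first value of the time left at which, in some configuration of $\mathcal E$, a favorite does not strictly lose by flipping. Up to $\tau^*$ the set $\mathcal E$ is invariant. So on $\mathcal E$ a favorite's value is at least $\e+1-2K/N$, which tends to $\e$. For $N$ large it follows that $\tau^*>T$. The underdogs' equations on $\mathcal E$ then reduce to \eqref{HJB}, and Theorem \ref{t:main} applies with $\beta=1$.

Let now $0.95\le\e<1$. Then
\[
\Phi(0.9,1,-0.4)=0.8\e-0.16-\frac{0.8}{1.36}>0.01>(1-\e)^2=\Phi(0.9,1,1-\e).
\]
So $T_p(1)<0.9<2-1/\e$. For $\beta=1$ and $\tau\le1$ we have $b>k$, and hence $D=b-k+h>0$. Thus $T_u(1)>1>2-1/\e$.\qed

\end{document}
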